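# Tight Limits on Bound-Independent Tableaux for Safety Specifications with Bounded Always Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The realizability tableau of Hermo, Lucio and Sánchez can settle a specification such as $\Box(e\to\Box_{[0,2^{100}]}s)$ without unfolding its interval. We determine how far this independence from the numerical bounds extends, and what it costs. We study *box specifications*, whose interval operators in negation normal form are all $\Box_{[0,n]}$ or $\Box_{[1,n]}$. Their size $\ell$ does not count the numerals.

With semantic entailment as its loop test, the tableau of a box specification has size at most fourfold exponential in $\ell$, whatever the bounds. This is tight for tree-shaped tableaux that carry the exact pending obligations and loop only to ancestors.

We also determine three costs that do not depend on the method: the size of a smallest controller, the largest bound that affects the verdict, and the number of steps the environment needs to win. The worst case of each is $2^{2^{\Theta(\ell^2)}}$. For $k$ unnested requirements and $C\ge\max(16,4k)$ control modes, the first two are $\Theta(C)^{2^{k-1}}$ and the third is $\Theta(C)^{2^k}$.

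## 1 Introduction

A temporal specification is realizable if some system satisfies it against every behaviour of its environment. Practical specifications contain numerical time bounds, and an automaton for the specification has to count up to each of them.

Hermo, Lucio and Sánchez [10] gave a tableau method for safety specifications that can avoid this counting. A branch stops as soon as its pending obligations follow from those of an ancestor. Their motivating example is
$$\Box(e\to\Box_{[0,n]}s),\qquad n=2^{100},$$
where $e$ is an input and $s$ is an output. Its tableau closes after two steps. Their general termination proof, however, uses a set of formulas that grows with $n$.

To see what can happen, let the input $e$ name one of $k$ clients, and give each client a copy of the requirement:
$$\mathit{Server}_{k,n}=\Box\bigwedge_{i=1}^k\big(e=i\to\Box_{[0,n]}s_i\big).$$
The system wins by keeping all outputs true, and the size of the tableau is still bounded by a function of $k$ alone. But that function is triply exponential. For $k=37$ and $n=2^{100}$, every open tableau has more than $2^{10^{26}}$ nodes, while the fully unfolded automaton has fewer than $2^{3701}$ states.

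Part of this cost comes from the tree shape, and part is unavoidable for any method. We determine both parts. Write $\exp_1(x)=2^x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Every worst case below is taken over all values of the bounds. Our contributions are:

- **Tableau size.** With entailment as the loop test, a box specification of size $\ell$ has a tableau with at most $\exp_4(O(\ell))$ nodes. Some need $\exp_4(\Omega(\ell))$ nodes, even with the best choice of system moves and with dominated environment moves removed (Theorem 3).
- **Limits for every method.** For box specifications, the worst-case controller size, cutoff and refutation depth are all $\exp_2(\Theta(\ell^2))$ (Theorem 2).
- **Exact exponents.** For $k$ unnested requirements and $C\ge\max(16,4k)$ modes, these quantities are $\Theta(C)^{2^{k-1}}$, $\Theta(C)^{2^{k-1}}$ and $\Theta(C)^{2^k}$ (Theorem 1).

Allowing either $\Diamond_{[0,n]}$ or $\Box_{[n,n]}$ destroys independence from the bounds (Example 1).

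**Related Work.** An implementation of the tableau is described in [1]. Cimatti et al. [4] unfold bounded operators during synthesis, and Heim and Dimitrova [9] replace them by symbolic timers. We know of no earlier bound on the size of the tableau that is independent of the intervals, and of no matching lower bound.

The closest results concern parametric temporal logic, introduced for model checking by Alur et al. [2]. For games, Zimmermann [17] bounds the relevant common value of the parameters by $\exp_2(O(\ell))$, and doubly exponential values can be necessary [6]. Theorem 2 shows that the inner exponent becomes quadratic for box specifications when the bounds vary separately. Games for the corresponding fragments without bounds are studied in [3, 14]. The single challenge used in Section 5.2 is a standard device in hardness proofs for such games.

The loop test is an instance of Dickson's lemma, whose controlled bad sequences have Ackermannian length in general [7]. Ours are shorter because a timer can only be incremented or reset. The arguments for Propositions 1 and 6 follow the pattern of Rackoff [15] and of Künnemann et al. [13] for vector addition systems. Proposition 4 uses the closure of difference constraints under maxima [11]. Two constructions use Sylvester's greedy unit fractions [16, 5]. Resources with rest periods occur in point patrolling [12], and cutoffs for periods occur in pinwheel scheduling [8].

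**Outline of the paper.** Section 2 fixes the specifications and the tableaux. Section 3 studies sequences of timer values. Section 4 proves the upper bounds and Section 5 gives the examples that match them. Section 6 collects the theorems and Section 7 concludes.

## 2 Safety Specifications and Tableaux

### 2.1 Box and Hold Specifications

Variables are Boolean or have a finite enumerated type. A *letter* is a pair $(x,y)$ of valuations of the inputs and the outputs. A *history* is a finite sequence of letters and a *trace* is an infinite one.

The formula $\Box_{[a,n]}\eta$ holds at instant $t$ if $\eta$ holds at all of $t+a,\dots,t+n$. We call $n$ its *bound*. The operator $\Diamond_{[a,n]}$ is its dual, $\bigcirc$ is "next", and $\Box$ is "always".

**Definition 1.** A *box specification* is a formula $\alpha\wedge\Box\psi$, where $\alpha$ is Boolean and $\psi$ is built from literals with $\wedge$, $\vee$, $\bigcirc$, $\Box_{[0,n]}$ and $\Box_{[1,n]}$. Its *size* $\ell$ is the number of nodes of its syntax tree, so numerals are not counted.

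We assume that every variable and every enumerated constant occurs in the formula. There are then $2^{O(\ell)}$ letters. Lowering a bound can only weaken a box specification.

**Definition 2.** A *hold specification* with $k$ requirements and $C$ modes has the form
$$z=z_0\;\wedge\;\Box\Big(\bigvee_{c}\big(\beta_c\wedge\bigcirc(z=c)\big)\;\wedge\;\bigwedge_{i=1}^k\big(p_i\to\Box_{[1,n_i]}q_i\big)\Big).$$
Here the *mode* $z$ is an output with $C$ values, the formulas $\beta_c,p_i,q_i$ are Boolean, and the $\beta_c$ are pairwise exclusive.

A requirement $p\to\Box_{[0,n]}q$ fits this form once $p\to q$ is added to every $\beta_c$. Thus $\mathit{Server}_{k,n}$ is a hold specification with one mode.

### 2.2 Games

At each step Eve, the environment, chooses the inputs. Then Sally, the system, chooses the outputs. A specification $\varphi$ is *realizable* if Sally can make the resulting trace satisfy it.

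The *residual* of a history is $\mathrm{Res}(h)=\{\sigma\mid h\sigma\models\varphi\}$. The history is *live* if its residual is nonempty, and *dead* otherwise. Since $\varphi$ is a safety property, a trace satisfies it exactly when all its prefixes are live.

**Definition 3.**
- The *controller size* of a realizable $\varphi$ is the least number of states of a Mealy machine that wins for Sally.
- The *refutation depth* of an unrealizable $\varphi$ is the least $t$ such that Eve can force a dead history within $t$ steps.
- The *cutoff* of a box specification is the least $\Lambda\ge1$ such that replacing every bound $n$ by $\min(n,\Lambda)$ leaves realizability unchanged.

**Example 1.** For an input $e$, the specification $\Box\Diamond_{[0,n]}e$ has refutation depth $n+1$. The specification $\Box((e\to\Box_{[n,n]}s)\wedge(\neg e\to\Box_{[n,n]}\neg s))$ has controller size $2^n$. So neither operator can be added to Definition 1 if these costs are to be independent of the bounds.

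### 2.3 Tableaux

We keep one tableau node per time step and identify it with a history. A history $h$ *loops* if $\mathrm{Res}(g)\subseteq\mathrm{Res}(h)$ for some proper prefix $g$ of $h$.

**Definition 4.** The *full tableau* of $\varphi$ is the tree of all histories whose proper prefixes are live and do not loop.

An *open tableau* is a finite, nonempty, prefix-closed set $T$ of live histories with the following property. For every $h\in T$ that does not loop and every input $x$, there are an output $y$ and a child $h'\in T$ of $h$ such that
$$\mathrm{Res}(h')\subseteq\mathrm{Res}(h\,(x,y)).$$

The last condition lets one child stand for all inputs that lead to equal or weaker obligations.

A winning strategy selects an open tableau inside the full one. Conversely, an open tableau gives a controller, which keeps a non-looping node whose residual is contained in that of the actual history. Hence the full tableau decides realizability.

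Definition 4 relates to [10] as follows. The moves of a terse normal form have pairwise contradictory literals. Fix one letter for each move. Then the root and each conclusion of the next-state rule become a history whose residual is the set of models of the node's label. A branch succeeds when a syntactic test shows that the label of an ancestor entails the current label.¹ So a successful bunch of [10] gives an open tableau with no more nodes. Remark 1 covers a minor variation in the ancestors allowed.

Our lower bounds therefore hold for every sound test of this entailment. Our upper bounds are for the semantic test of Definition 4.

¹ In the arXiv text, the definition of this test attaches its two quantifiers to the opposite labels. We use the reading in which the ancestor entails the leaf. That is the property stated there immediately afterwards, and the one that soundness needs.

## 3 Timer Runs

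**Definition 5.** A *run* with $k$ timers and $C$ colours is a sequence of pairs $(c_t,v_t)$, $t=0,1,\dots$. Each $c_t$ is one of $C$ colours, each $v_t\in(\mathbb N\cup\{\infty\})^k$ is a vector of *ages*, and $v_{t+1}(i)\in\{0,v_t(i)+1\}$. Write $(c,v)\preceq(c',v')$ if $c=c'$ and $v\le v'$ componentwise. The run is *bad* if there are no $s<t$ with $(c_s,v_s)\preceq(c_t,v_t)$.

Put $U_0=C$ and $U_j=(j+1)U_{j-1}^2$. Induction gives
$$U_j=(j+1)!\;C\prod_{i<j}U_i\qquad\text{and}\qquad U_j\le\frac{(3C)^{2^j}}{j+3}.\tag{1}$$
The second induction uses $(j+1)(j+3)\le(j+2)^2$.

**Proposition 1.** *A bad run with $k$ timers and $C$ colours has at most $U_k$ elements. Suppose moreover that all ages in $v_0$ are infinite, and let $a_0\le\dots\le a_{k-1}$ be the ages in some $v_t$. Then every finite $a_j$ is less than $U_j$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. Consider any bad run, with sorted ages $a_0,\dots,a_{k-1}$ at time $t$. We claim that $t\ge U_j$ implies $a_j<U_j$.

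If not, the $k-j$ oldest timers do not decrease from time $t-U_j$ to time $t$. Deleting them from this segment leaves a bad run with $j$ timers and $U_j+1$ elements. This contradicts the induction hypothesis.

The elements of a bad run are distinct. By the claim, at most $k!\,C\prod_{j<k}U_j$ of them have index $t\ge U_{k-1}$. Adding the first $U_{k-1}$ elements gives at most $U_k$, by (1).

Finally, if all initial ages are infinite, a finite age at time $t$ is less than $t$. So a finite $a_j$ is less than $U_j$ also when $t<U_j$. ∎

For a word $u$ over a $k$-element alphabet, let $\mathrm{age}_u(i)$ be the number of symbols after the last occurrence of $i$, or $\infty$ if $i$ does not occur. The age vectors of the prefixes of $u$ form a run with one colour. We call $u$ *bad* if that run is bad.

**Proposition 2.** *For all large $k$, there are at least $\exp_3(k-O(\log k))$ bad words of length less than $\exp_2(k)$ over $k$ symbols.*

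*Proof.* Let $m\ge2$. Define $D_0=1$, $q_i=D_{i-1}+1$ and $D_i=D_{i-1}q_i$. Then
$$\sum_{i=1}^m\frac1{q_i}=1-\frac1{D_m},\qquad \exp_2(m-1)\le D_m<\exp_2(m).$$

Our words have $D_m$ *rounds* of $m$ *blocks* each, both numbered from 1. Block $i$ of round $j$ ends with the *marker* $g_i$ if $q_i$ divides $j$, and with a blank otherwise. Its *level* is $j$ minus the number of markers up to and including this block. At that point each $g_{i'}$ has occurred between $j/q_{i'}-1$ and $j/q_{i'}$ times. Hence the level lies in $\{1,\dots,m+1\}$.

Before its last symbol, the block spells in binary a triple consisting of $i$, the level, and one free bit. This takes $r=\lceil\log_2(2m(m+1))\rceil$ positions. Each pair of a position and a bit value has its own symbol. Successive blocks alternate between two disjoint copies of these symbols and of the blank.

We use $m+4r+2$ symbols in total, and no symbol repeats within two consecutive blocks. The free bits give $2^{mD_m}$ words, each of length $m(r+1)D_m$.

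We show that each such word $u_1u_2\cdots$ is bad. Suppose that $s<t$ and every age at position $s$ is at most the corresponding age at $t$. Let $w$ be the factor that ends at $t$ and begins with the block preceding the block of $t$. If there is no such block, let $w$ begin at position 1.

We claim that $w$ also ends at $s$. For $a=0,1,\dots,|w|-1$ in turn, the symbol $u_{t-a}$ has age $a$ at $t$, and so has age at most $a$ at $s$. It differs from the symbols already matched, so $u_{s-a}=u_{t-a}$.

In particular $|w|\le s<t$, so $w$ begins with a complete block. Its first symbol occurs only at the start of a block. The two copies of $w$ therefore begin with blocks of the same index and level, lying $\delta\ge1$ rounds apart. Equality of the levels means that exactly $\delta$ markers occur in $(s,t]$.

Now suppose $g_i$ occurs $c\ge1$ times in $(s,t]$. Its age at $t$ is finite, and hence so is its age at $s$. Its last occurrences up to $s$ and up to $t$ are $cq_i$ rounds apart. By the inequality between the ages, they are at most $\delta$ rounds apart. So the number of markers in $(s,t]$ is at most $\delta\sum_i1/q_i<\delta$, a contradiction.

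Take the largest $m$ with $m+4r+2\le k$. Then $m=k-O(\log k)$, and the length is less than $k^2\exp_2(k-1)\le\exp_2(k)$. ∎

## 4 Independence from the Bounds

### 4.1 Hold Specifications

A *configuration* is a pair $(c,v)$. Here $c$ is the mode required next, and $v(i)$ is the number of letters since $p_i$ last held. Initially $c=z_0$ and all ages are infinite.

A letter is *legal* at $(c,v)$ if it satisfies $z=c$, some $\beta_{c'}$, and every $q_i$ with $v(i)<n_i$. A trace is a model exactly when all its letters are legal, and the successive configurations form a run.

If $\gamma\preceq\gamma'$, every letter legal at $\gamma$ is legal at $\gamma'$, and the two successors are again related by $\preceq$. So $\preceq$ implies inclusion of residuals. This is the interval subsumption of [10].

**Proposition 3.** *Consider a hold specification with $k\ge1$ requirements and $C$ modes.*

*(a) Its full tableau has height at most $(3C)^{2^k}$. If it is unrealizable, its refutation depth is at most $(3C)^{2^k}$.*

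*(b) If it is realizable, its controller size is at most $(3C)^{2^{k-1}}$.*

*(c) Its cutoff is at most $(3C)^{2^{k-1}}$.*

*Proof.* The run of an inner node of the full tableau is bad. So Proposition 1 bounds the height.

Suppose Sally has a strategy that plays legally for $U_k$ steps. Let $X$ be the set of last configurations of those plays under this strategy whose runs are bad. Such a play has fewer than $U_k$ letters. Hence, at each element of $X$ and for each input, Sally has a legal reply. This reply either extends the bad run or leads above an earlier element of it. In both cases the successor lies above an element of $X$.

We obtain a winning controller whose states are the minimal elements of $X$. It keeps a state that lies below the actual configuration. So if the specification is unrealizable, no such strategy exists, and Eve forces an illegal letter within $U_k$ steps. This completes (a).

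Two configurations are comparable if they share the mode, a permutation that sorts their ages, and their $k-1$ smallest ages. By Proposition 1, those ages can be chosen in at most $k\prod_{j<k-1}U_j$ ways, where the factor $k$ accounts for how many are finite. By (1), $X$ has at most $kU_{k-1}\le(3C)^{2^{k-1}}$ minimal elements. This proves (b).

For (c), truncate the bounds at $U_{k-1}$ and suppose the result is realizable. Build the controller above for it. All finite ages in its states are less than $U_{k-1}$. So the same letters are legal at these states under the original bounds, and the controller wins for the original specification. The converse holds because truncation weakens the specification. ∎

### 4.2 Box Specifications

With disjunction and nesting, many instances of the same subformula can be pending at once. We show that exponentially many timers still suffice.

Fix a box specification $\alpha\wedge\Box\psi$ of size $\ell$. In this subsection a bound may also be $\infty$. Label each edge of the syntax tree of $\psi$ with an interval: $[0,0]$ below $\wedge$ and $\vee$, $[1,1]$ below $\bigcirc$, and $I$ below $\Box_I$. Every label starts at 0 or 1.

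**Definition 6.** A *stem* is a nonempty set of nodes that is closed under parents. It is *complete* if it contains at least one child of each of its $\wedge$-nodes and all children of its other nodes.

A *placement* of a stem $D$ in a history or trace is a map $f$ from $D$ to its instants such that:
- for each edge $(v,w)$ inside $D$, the difference $f(w)-f(v)$ lies in the label of the edge;
- each literal $v\in D$ is false at $f(v)$.

By induction on $\psi$, a trace violates $\Box\psi$ exactly when some complete stem has a placement in it.

The pointwise maximum of two placements of $D$ is again a placement. So if $D$ has a placement in a history $h$, it has a *latest* one, $f_D^h$. Number the instants from 0. The *profile* of $h$ is the vector
$$a_h(D,v)=|h|-1-f_D^h(v)\qquad(v\in D),$$
with value $\infty$ if $D$ has no placement. It has at most $\kappa=\ell2^\ell$ coordinates.

**Proposition 4.**

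*(a) Suppose $a_g\le a_h$. For every finite or infinite $\sigma$, each stem that has a placement in $h\sigma$ has one in $g\sigma$.*

*(b) If all finite right ends of labels are at most $n$, then (a) also holds for profiles whose finite entries are truncated at $n$.*

*(c) When a letter is appended to $h$, every instant used by a latest placement is either the new instant or was used by a latest placement in $h$.*

*Proof.* Take a placement of $D$ in $h\sigma$. The nodes placed within $h$ form a set $D'$ that is empty or a stem. Put $D'$ at its latest placement in $g$, and keep the other nodes at their positions in $\sigma$.

Only the edges from $D'$ to $D\setminus D'$ need checking. Each still has length at least 1, which meets the left end of its label. None has become longer, because $a_g\le a_h$. This proves (a).

For (b), such an edge needs no further check if its right end is infinite. Otherwise its source $v$ has $a_h(D',v)<n$, and the truncated inequality gives $a_g(D',v)\le a_h(D',v)$.

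For (c), apply the same replacement with $g=h$ to a latest placement in the extended history. The result is a placement that is no earlier, so it is the same one. ∎

**Proposition 5.** *The full tableau of a box specification has height at most $\exp_3(O(\ell))$ and size at most $\exp_4(O(\ell))$.*

*Proof.* Follow the nonempty prefixes of an inner node. We maintain $\kappa$ timers so that every instant used by a latest placement is the last reset of some timer. This is possible by Proposition 4(c): if the new instant is used, at most $\kappa-1$ old instants remain in use, and a timer is free to be reset.

Let the colour record which timer holds each finite coordinate of the profile, and which coordinates are infinite. There are at most $(\kappa+1)^\kappa$ colours.

If this run were not bad, there would be prefixes $g$ and $h$, with $g$ shorter, such that $a_g\le a_h$. Both satisfy $\alpha$, so Proposition 4(a) gives $\mathrm{Res}(g)\subseteq\mathrm{Res}(h)$. This is impossible for prefixes of an inner node.

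Proposition 1 now bounds the height by $(3(\kappa+1)^\kappa)^{2^\kappa}+1$. Each node has $2^{O(\ell)}$ children. ∎

The quantities of Definition 3 are much smaller.

**Proposition 6.** *The controller size, refutation depth and cutoff of a box specification are at most $\exp_2(O(\ell^2))$ whenever they are defined.*

*Proof.* Put $\Lambda_0=1$ and $\Lambda_{j+1}=(\Lambda_j+3)^\kappa$. Then
$$\Lambda_{\ell+1}\le4^{(\kappa+1)^{\ell+1}}=\exp_2(O(\ell^2)).$$
The specification $\varphi$ has at most $\ell$ bounds. So for some $j\le\ell$, none lies in $(\Lambda_j,\Lambda_{j+1}]$. Obtain $\varphi^\infty$ by replacing all bounds above $\Lambda_j$ by $\infty$.

Let $K$ be the set of histories that violate $\alpha$ or contain a placement of a complete stem of $\varphi^\infty$. By Proposition 4(b), $K$ has at most $(\Lambda_j+2)^\kappa+2\le\Lambda_{j+1}$ left quotients. Consider the safety game on its minimal automaton.

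If Sally wins this game, she has a controller with at most $\Lambda_{j+1}$ states. It also wins for the weaker specification $\varphi$.

Otherwise Eve forces a history in $K$ within $\Lambda_{j+1}$ steps. Every edge of a placement in that history is shorter than $\Lambda_{j+1}$. So the history is dead for $\varphi$ too.

Both cases apply unchanged after truncating the bounds of $\varphi$ at $\Lambda_{\ell+1}$. This bounds the cutoff. ∎

## 5 Examples

### 5.1 A Tank with Resting Pumps

Let $k\ge1$ and $C\ge\max(16,4k)$. A tank has level $z\in\{0,\dots,C-1\}$, initially 0. The input $e$ adds one unit. The output $g_i$ runs pump $i$, which removes $w_i=\lceil C/2^{i+2}\rceil$ units. The next level is
$$\max\Big(0,\;z+e-\sum_iw_ig_i\Big),$$
and it must be less than $C$. Each pump must rest after use: $g_i\to\Box_{[1,n_i]}\neg g_i$. This is a hold specification with $k$ requirements and $C$ modes.

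Define $D_0=1$, $n_i=w_iD_{i-1}$ and $D_i=D_{i-1}(n_i+1)$. Let $\mathit{Tank}$ have these bounds, and let $\mathit{Tank}^-$ have the last bound lowered by one.

**Proposition 7.** *$\mathit{Tank}$ is unrealizable, with refutation depth at least $(C/16)^{2^k}$ and cutoff at least $(C/16)^{2^{k-1}}$. $\mathit{Tank}^-$ is realizable, with controller size at least $(C/16)^{2^{k-1}}$.*

*Proof.* We have $W=\sum_iw_i\le C/4+k\le C/2$. Since $D_i\ge w_iD_{i-1}^2$, induction gives $D_i\ge(C/16)^{2^i}2^{i+4}/C$. Hence
$$n_k\ge2(C/16)^{2^{k-1}},\qquad (C-W)D_k\ge(C/16)^{2^k}.$$

Let $m_i$ be the bound of pump $i$ plus one, and put $\rho=\sum_iw_i/m_i$. The identity $1/D_{i-1}-w_i/(n_i+1)=1/D_i$ shows that $\rho=1-1/D_k$ for $\mathit{Tank}$ and $\rho=1$ for $\mathit{Tank}^-$.

Under constant inflow, the level after $t$ steps is at least $t-\sum_iw_i\lceil t/m_i\rceil\ge(1-\rho)t-W$. So $\mathit{Tank}$ is unrealizable.

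Now let Sally run pump $i$ at steps $m_i,2m_i,\dots$. Under constant inflow, the level after $t$ steps is
$$t-\sum_iw_i\lfloor t/m_i\rfloor\;\in\;\big[(1-\rho)t,\;(1-\rho)t+W\big).$$
Under any other input it is no higher.

This strategy wins $\mathit{Tank}^-$, so the cutoff of $\mathit{Tank}$ is at least $n_k$. In $\mathit{Tank}$ it plays legally for $(C-W)D_k$ steps. Those histories are live, since the inflow and the pumps may all stop.

Finally, run an $N$-state controller for $\mathit{Tank}^-$ under constant inflow. Its outputs become periodic with some period $P\le N$. If pump $i$ runs $c_i$ times per period, then $\sum_iw_ic_i\ge P$ and $c_i\le P/m_i$. As $\rho=1$, all these inequalities are equalities. So $P$ is a multiple of $m_k=n_k$. ∎

### 5.2 A Cascade of Counters

In the tank, each new bound roughly squares the time scale. We now make a constant number of new bounds raise the time scale to an exponentially large power. Fix $b\ge2$ and put $d=2^b$.

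**Strided requirements.** Let $p$ and $q$ be Boolean formulas of constant size over the outputs. The requirement $p\Rightarrow^{\equiv}_nq$ says that if $p$ holds at $t$, then $q$ holds at every $t'\in[t+1,t+n]$ with $t'\equiv t\pmod d$. The requirement $p\Rightarrow^{\not\equiv}_nq$ says the same for $t'\not\equiv t\pmod d$. If $q$ is false at such a $t'$, the requirement *fails at* $t'$.

Any $r$ such requirements, with bounds at most $N$, can be enforced by a box specification of size $O(r+b)$. Add outputs $a_1,\dots,a_b$ that count time modulo $d$. This takes size $O(b)$, because each higher bit flips exactly when the bit below it falls.

Add an input $e$, and an output $\mathit{seen}$ that records whether $e$ has held earlier. The formula $\nu=\bigcirc(e\wedge\neg\mathit{seen})$ then holds at no more than one instant. Let $\lambda$ range over $\{a_j,\neg a_j\}$, and put
$$\mathit{same}=\bigwedge_j\bigvee_\lambda\big(\lambda\wedge\Diamond_{[1,N]}(\nu\wedge\lambda)\big),\qquad \mathit{diff}=\bigvee_j\bigvee_\lambda\big(\lambda\wedge\Diamond_{[1,N]}(\nu\wedge\neg\lambda)\big),$$
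$$\chi=\Big(\mathit{same}\wedge\bigvee_{p\Rightarrow^{\equiv}_nq}\big(p\wedge\Diamond_{[1,n]}(\nu\wedge\neg q)\big)\Big)\vee\Big(\mathit{diff}\wedge\bigvee_{p\Rightarrow^{\not\equiv}_nq}\big(p\wedge\Diamond_{[1,n]}(\nu\wedge\neg q)\big)\Big).$$
The negation normal form of $\neg\chi$ is allowed by Definition 1. The conjunct $\Box\neg\chi$ says that no requirement fails at the instant where $\nu$ holds.

A winning strategy must obey all the requirements while $e$ stays false. Otherwise Eve raises $e$ just after a failure. Conversely, outputs that obey them satisfy $\Box\neg\chi$ for every input.

**Counts.** Let $B\ge2$, and take digits $x_1,\dots,x_d\in\{0,\dots,B\}$, initially zero. A *sweep* visits the digits in order. The visit to digit $j$ is *charged* if $j=1$ or if digit $j-1$ was just skipped. At each visit Sally does one of two things:

- She *skips* the digit, which sets $x_j=0$.
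- She picks $y$ with $x_j\le y<B$. This sets $x_j=y+1$ if the visit is charged, and $x_j=y$ otherwise.

A *count* is a sequence of sweeps ending with the first one that skips digit $d$.

In a sweep that does not skip digit $d$, neither the last charged digit nor any later digit is skipped. So $(x_d,\dots,x_1)$ increases lexicographically. Hence there is a largest number $M(B)$ of sweeps in a count. Ordinary counting in base $B$ shows that $M(B)\ge B^d$. We may assume that the last sweep of a longest count skips every digit.

**The cascade.** Let $P_0=d^2+1$. A binary counter of size $O(b)$ makes $\mathit{tick}_0$ true exactly at the multiples of $P_0$. For $i=1,\dots,b$, write
$$P=P_{i-1},\qquad B=\lceil P/d\rceil,\qquad M=M(B),\qquad P_i=(dM+1)P.$$
All the $P_i$ are odd.

Stage $i$ has outputs $\mathit{tick}_i$, $\mathit{top}_i$, $\mathit{fire}_i$ and $\mathit{inc}_i$. A *zone* runs from one $\mathit{tick}_{i-1}$ to just before the next. It is a *top* zone if $\mathit{top}_i$ holds at its start, and it is *empty* if it contains no $\mathit{fire}_i$. The rules of stage $i$ are:

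1. $\mathit{tick}_i\Rightarrow^{\equiv}_{P_i-1}(\mathit{top}_i\wedge\neg\mathit{tick}_i)$ and $\mathit{tick}_i\Rightarrow^{\not\equiv}_{P_i-1}\neg\mathit{tick}_i$.
2. $\mathit{tick}_{i-1}\Rightarrow^{\not\equiv}_{P-1}\neg\mathit{fire}_i$.
3. $\mathit{fire}_i\Rightarrow^{\equiv}_{dP-1}\neg\mathit{fire}_i$ and $(\mathit{fire}_i\wedge\mathit{inc}_i)\Rightarrow^{\equiv}_{dP}\neg\mathit{fire}_i$.
4. $\mathit{tick}_i$ holds initially, and a zone that starts with $\mathit{tick}_i$ is empty.
5. $\mathit{inc}_i$ holds throughout each zone that follows a top zone or an empty zone. A zone that follows an empty top zone starts with $\mathit{tick}_i$.

Rules 4 and 5 are checked by a fixed finite automaton. Its state is kept in further outputs and updated with $\bigcirc$, at constant cost per stage. Taking $N=P_b$, we obtain a box specification $\mathit{Cascade}$ of size $O(b)$.

Let $\mathit{Cascade}^+$ be the result of raising the second bound in rule 1 of stage $b$ from $P_b-1$ to $P_b$.

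**Proposition 8.** *We have $P_b\ge\exp_2(b(b-1))$. $\mathit{Cascade}$ is realizable, with controller size at least $P_b$. $\mathit{Cascade}^+$ is unrealizable, with refutation depth and cutoff at least $P_b$.*

*Proof.* Since $P\ge d^2$, we have $B\ge\sqrt P$. So $P_i\ge P_{i-1}^{d/2}$, which gives the first claim.

We prove by induction on $i$ that the rules up to stage $i$ can be obeyed, and that they force $\mathit{tick}_i$ to hold exactly at the multiples of $P_i$. By the induction hypothesis, zones have length $P$.

*The ticks are forced.* Suppose $\mathit{tick}_i$ holds at a multiple of $P_i$, and number the zones from 0 there. Zone 0 is empty by rule 4. Zones $d,2d,\dots,Md$ are top zones by rule 1.

By rules 2 and 3, a zone contains at most one firing, at an offset $yd$ with $0\le y<B$. Firings at offset $yd$ in zone $j$ and offset $y'd$ in zone $j+d$ lie $dP+(y'-y)d$ apart. So rule 3 forces $y'\ge y$, and it forces $y'>y$ if $\mathit{inc}_i$ held at the first firing.

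Read zones $1,\dots,Md$ as $M$ sweeps, with empty zones as skips. Rule 5 makes $\mathit{inc}_i$ true at every charged visit, so these sweeps are legal. By the maximality of $M$, some sweep $M'\le M$ skips digit $d$. By rule 5, zone $M'd+1$ starts with $\mathit{tick}_i$. Rule 1 forbids any tick at distance less than $P_i$, so $M'=M$.

*The rules can be obeyed.* In each period, play a longest count whose last sweep skips every digit. Make $\mathit{top}_i$ and $\mathit{inc}_i$ true only where the rules require it.

Because $P$ is odd, the top zones are exactly $d,2d,\dots,Md$. For the same reason, two firings are congruent modulo $d$ only if their zone numbers are. Firings $d$ zones apart obey rule 3 because the count is legal. Firings at least $2d$ zones apart, or in different periods, are more than $dP$ instants apart. The other rules hold by construction, which completes the induction.

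Thus $\mathit{Cascade}$ is realizable. With $e$ constantly false, every controller must emit $\mathit{tick}_b$ with period exactly $P_b$, so it needs $P_b$ states.

The raised bound forbids the forced tick at the odd instant $P_b$. So $\mathit{Cascade}^+$ is unrealizable. Truncating its bounds below $P_b$ gives a consequence of $\mathit{Cascade}$, so its cutoff is at least $P_b$.

Finally, under the outputs constructed above, no requirement of $\mathit{Cascade}^+$ fails before instant $P_b$. Whatever Eve does in the first $P_b$ steps, the history therefore extends to a model in which $e$ is false from then on. ∎

### 5.3 Two Servers

The first server is $\mathit{Server}_{k,n}$ from Section 1. The second serves $2^b$ clients with a formula of size $O(b)$. Its inputs are the bits $e_j,a_{j,0},a_{j,1}$ for $1\le j\le b$, and its outputs are $s$ and $s'$. Let $A$ be the conjunction of all the $a_{j,c}$, and put
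$$\mathit{Coded}_{b,n}=\Box\Big((A\to\bigcirc s')\wedge\Big(\Box_{[0,n]}s\vee\bigvee_{j=1}^b\bigvee_{c\in\{0,1\}}\big(e_j=c\wedge\Box_{[0,n]}a_{j,c}\big)\Big)\Big).$$
In both specifications, Sally wins by keeping all outputs true. The *client word* of a history is its sequence of values of $e$. For the second server, these values are vectors in $\{0,1\}^b$.

**Proposition 9.** *Let $k\ge2$ and $b,n\ge1$. Every open tableau for $\mathit{Server}_{k,n}$ or $\mathit{Coded}_{b,n}$ contains, for each bad word $u$ of length less than $n$ over its clients, a node with client word $u$.*

*Proof.* Put $r_u(i)=\max(0,n-\mathrm{age}_u(i))$. For words of length at most $n$, the inequality $r_u\ge r_{u'}$ is equivalent to $\mathrm{age}_u\le\mathrm{age}_{u'}$.

For the first server, call every live history *calm*. For the second, call a live history calm if $A$ and $s$ hold throughout it. We claim that calm histories $g,h$ with client words $u,u'$ satisfy
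$$\mathrm{Res}(g)\subseteq\mathrm{Res}(h)\quad\Longrightarrow\quad r_u\ge r_{u'}.\tag{2}$$

In the first server, the obligation pending after $g$ for client $i$ is that $s_i$ holds for $r_u(i)$ more steps. In the second, it is that one of $s,a_{1,i_1},\dots,a_{b,i_b}$ holds for that long.

Suppose $r_u(i)<r_{u'}(i)$. Take a continuation whose client is constantly some $i'\ne i$. Make all other variables true, except that the variables just listed for $i$ are false at step $r_{u'}(i)$. Every other client has a listed variable that stays true. So this continuation belongs to $\mathrm{Res}(g)$ and not to $\mathrm{Res}(h)$. This proves (2).

Let $T$ be an open tableau. Its root is calm. Suppose $h\in T$ is calm and its client word $u$ is bad, with $|u|<n$. By (2), $h$ does not loop. It suffices to find, for each client $i$, a calm child of $h$ with client word $ui$.

Let $x$ be the input with client $i$ and, in the second server, with $A$ true. Definition 4 supplies a child $h'$. Outputs occur only positively, so
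$$\mathrm{Res}(h')\subseteq\mathrm{Res}(h\,(x,\mathbf 1)),\tag{3}$$
where $\mathbf 1$ makes all outputs true. The history $h\,(x,\mathbf 1)$ is calm.

We check that $h'$ is calm in the second server. If $A$ were false in its last letter, its residual would contain a trace starting with $\neg s'$. This contradicts (3).

Suppose instead that $s$ is false in its last letter. Then no trace in $\mathrm{Res}(h')$ starts with all the $a_{j,c}$ false. Every proper prefix of $h'$ is calm and has such a trace in its residual, so $h'$ does not loop. But then an input with all the $a_{j,c}$ false requires a live child whose residual is contained in the empty set. This is impossible.

So $h'$ is calm, with client word $ui'$ for some $i'$. By (2) and (3), $r_{ui'}(i)\ge r_{ui}(i)=n$. Hence $i'=i$. ∎

**Remark 1.** The method of [10] also lets a loop return to a node where Sally has already fixed her next reply to each input. This does not affect the proof. Such a loop gives an inclusion of residuals after each next input. By (2), it gives $\mathrm{age}_{ui}\le\mathrm{age}_{u'i}$ for every client $i$. With at least two clients, this implies $\mathrm{age}_u\le\mathrm{age}_{u'}$.

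**Example 2.** Take $m=r=7$ in the proof of Proposition 2. It uses 37 symbols, and $D_7\approx1.13\cdot10^{26}$. We obtain $2^{7D_7}$ bad words of length $56D_7<2^{100}$. This gives the figure stated in Section 1. By comparison, $\mathit{Server}_{37,n}$ has at most $(n+1)^{37}+1$ distinct residuals.

## 6 Optimality

The first two theorems are about the specifications themselves, so they apply to every method.

**Theorem 1.** *Let $k\ge1$ and $C\ge\max(16,4k)$. Among hold specifications with $k$ requirements, $C$ modes and arbitrary bounds:*

*(a) the largest refutation depth lies between $(C/16)^{2^k}$ and $(3C)^{2^k}$;*

*(b) the largest controller size and the largest cutoff lie between $(C/16)^{2^{k-1}}$ and $(3C)^{2^{k-1}}$.*

*Proof.* Combine Propositions 3 and 7. ∎

In particular, the height in Proposition 3(a) is optimal, up to the constant in the base, for any method that refutes a specification by following plays step by step to a dead history.

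**Theorem 2.** *Among box specifications of size at most $\ell$ with arbitrary bounds, the largest controller size, refutation depth and cutoff are each $\exp_2(\Theta(\ell^2))$.*

*Proof.* Combine Proposition 6 with Proposition 8 for $b=\Theta(\ell)$. ∎

**Theorem 3.** *For tableaux in the sense of Definition 4:*

*(a) The full tableau of a box specification of size at most $\ell$ has at most $\exp_4(O(\ell))$ nodes. For all large $\ell$, some such specification has a one-state controller, although each of its open tableaux has at least $\exp_4(\Omega(\ell))$ nodes.*

*(b) For large $k$ and all $n\ge\exp_2(k)$, the smallest open tableau for $\mathit{Server}_{k,n}$ has between $\exp_3(k-O(\log k))$ and $\exp_3(k+O(1))$ nodes.*

*Proof.* The upper bound in (a) is Proposition 5. For the lower bound, apply Propositions 2 and 9 to $\mathit{Coded}_{b,n}$ with $n\ge\exp_3(b)$ and $b=\Theta(\ell)$. For large $b$ they give at least $\exp_3(2^b-O(b))\ge\exp_4(b-1)$ nodes.

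The same two propositions give the lower bound in (b). By Proposition 3, the full tableau of the server has height at most $3^{2^k}$, and each inner node has $k2^k$ children. This gives the upper bound. ∎

## 7 Conclusions

With a semantic loop test, the independence from numerical bounds observed in [10] extends to all box specifications. For a tree-shaped tableau its worst-case cost is fourfold exponential. A better entailment test or a better choice of moves cannot lower this. Avoiding it requires leaving Definition 4, for example by sharing nodes between branches or by strengthening the labels. Even then, no method can guarantee controllers with fewer than $\exp_2(\Omega(\ell^2))$ states, or truncate all bounds below that order.

Three questions remain open. The first is whether the loss of $O(\log k)$ in Theorem 3(b) is necessary. The second is whether the syntactic subsumption rules of [10] already achieve the upper bound of Theorem 3(a) on nested formulas. The third is to characterize the specifications that mix $\Box_{[0,n]}$ with $\Diamond_{[0,m]}$ and still have tableaux whose size is independent of their bounds.
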